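# Parametric Abstract Cut Packing with Monotone Rank Has $2^{\Theta(\sqrt m)}$ Breakpoints in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

McCormick and Peis [MP11] treat optimization over the lattice polyhedra of Hoffman and Schwartz [HS78] as an abstract form of Shortest Path, and call its dual Weighted Abstract Cut Packing (WACP). We determine how far this analogy extends when the costs of the $m$ elements are non-negative affine functions of one parameter. For ordinary Shortest Path the optimal value has at most $m^{O(\log m)}$ linear pieces. We construct explicit WACP instances, with all ranks equal to one, that have at least $2^{\sqrt m-5/2}$ pieces. We then prove an upper bound of $2^{O(\sqrt m)}$ for all instances with monotone rank, the case solved by Frank's greedy algorithm. Without monotonicity, known network flow examples give $2^{\Omega(m)}$. The lower bound makes a lattice carry out a binary search on the parameter. The upper bound repeatedly splits abstract paths, working from the most expensive elements to the cheapest.

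## 1 Introduction

### 1.1 Overview

A basic question about a combinatorial optimization problem is how often its optimum can change as the cost vector moves along a line. For Shortest Path, Gusfield [Gus80] proved an upper bound of $m^{O(\log m)}$, and Carstensen [Car83] gave a matching lower bound (see also [MS01, GR19]). Integrality alone does not explain this, since general 0/1 polytopes allow $2^{\Omega(m)}$ changes [KRSZ97].

Lattice polyhedra [HS78] replace the $s$-$t$ cuts of a graph by an abstract lattice of cuts, and much of the theory of Shortest Path survives. Frank's greedy algorithm [Fr99] takes the place of Dijkstra's when the rank function is monotone, and McCormick and Peis [MP11] give a primal-dual algorithm for general ranks. Matuschke [Mat23] computes shortest paths in the related abstract networks of Hoffman [Hoff74].

The algorithm of [MP11] follows a scalar parameter in its outer loop, and re-optimizes after cost changes in its scaling phase. One might therefore hope to extend it to an arbitrary line of costs with only Gusfield's quasi-polynomial overhead, at least for unit ranks. We show that this is impossible, and we find the true overhead up to a constant factor in the exponent.

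| Model | Worst-case number of pieces | Source |
|---|---|---|
| Graph cuts, unit rank | $2^{\Theta(\log^2 m)}$ | [Gus80, Car83] |
| Abstract cuts, unit or monotone rank | $2^{\Theta(\sqrt m)}$ | Theorem 1.1 |
| Abstract cuts, general rank | $2^{\Theta(m)}$ | from [DS19], see Section 5.1 |

Both bounds in the middle row are our contribution. We know of no earlier result that separates this row from either neighbor. In particular, the step from monotone to general ranks taken in [MP11] strictly increases the parametric complexity.

Gusfield's proof splits paths in the middle and counts prefixes and suffixes separately, and we borrow this idea. The difficulty is that abstract paths through a common element cannot always exchange their suffixes. Our lower bound exploits this failure, and our upper bound limits it.

### 1.2 The Parametric WACP Model

Let $E$ be a set of $m$ elements. Let $(\mathcal L,\preceq,\wedge,\vee)$ be a finite lattice whose members, the *cuts*, are labeled by subsets of $E$. We use the same symbol for a cut and its label. We require

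- **(C1)** $X\preceq Y\preceq Z$ implies $X\cap Z\subseteq Y$;
- **(C2)** $(X\wedge Y)\cup(X\vee Y)\subseteq X\cup Y$.

The *rank* $r:\mathcal L\to\mathbb Z_+$ is supermodular and vanishes on empty cuts. It is *monotone* if it is non-increasing or non-decreasing on $\mathcal L$. Write $x(K)=\sum_{e\in K}x_e$. For costs $c\ge0$, the abstract shortest path problem and its dual WACP are

$$\text{(P)}\quad \min\{c^Tx \mid x\ge0,\ x(D)\ge r(D)\ \ \forall D\in\mathcal L\},$$

$$\text{(D)}\quad \max\Big\{r^Ty \;\Big|\; y\ge0,\ \sum_{D\ni e}y_D\le c_e\ \ \forall e\in E\Big\}.$$

Let $c^\tau=a+\tau b$, where $a,b\in\mathbb R^E$, be non-negative for all $\tau$ in a compact interval $I$. The optimal value $f(\tau)$ is concave and piecewise linear. Its *pieces* are the maximal intervals on which it is affine. Let $N_{\rm unit}(m)$, $N_{\rm mon}(m)$ and $N_{\rm all}(m)$ be the largest numbers of pieces for instances on at most $m$ elements with $r\equiv1$, monotone $r$, and general $r$, respectively.

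**Theorem 1.1.** $\;2^{\sqrt m-5/2}\le N_{\rm unit}(m)\le N_{\rm mon}(m)\le 2^{O(\sqrt m)}$.

The upper bound does not depend on the size of the ranks or costs. The method of [ES76] finds $f$ with a constant number of optimizations per piece, so $2^{O(\sqrt m)}$ optimizations suffice for monotone rank.

## 2 Preliminaries

We use two facts from [HS78] (see also [Sch03]).

- **(F1)** The feasible region of (P) has integral vertices. Hence for $r\equiv1$ the optimal value is the minimum cost of a *transversal*, a set that meets every cut.
- **(F2)** For every $c\ge0$, (D) has an optimal solution whose support is a chain.

### 2.1 Viewing a Cut Packing as a Schedule

In this subsection and in Section 4 the rank is monotone. Since (C1) and (C2) are invariant under reversing $\preceq$, we take $r$ to be non-increasing. We also add an empty cut of rank zero as a new top.

For a cut $Z$ and a set $K\subseteq E$, let $Z[K]$ be the least cut $\succeq Z$ that avoids $K$. It exists because the top is such a cut, and by (C2) such cuts are closed under meets.

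Let $c>0$. A *schedule from $Z$* is a non-decreasing, right-continuous step function $t\mapsto S_t\in\mathcal L$ on $[0,\infty)$, with $S_0\succeq Z$, such that each $e$ lies in $S_t$ for a total time of at most $c_e$. By (C1), these times form an interval. Moreover,

$$e\in X\preceq S_s\ \text{ for some cut }X\quad\Longrightarrow\quad e\notin S_t\ \text{ for all }t\ge s+c_e. \tag{1}$$

Otherwise (C1) would put $e$ in the schedule throughout $[s,t]$, and right-continuity would keep it there a little longer.

Call $c>0$ *generic* if distinct subsets of $E$ have distinct costs. For generic $c$, the *greedy schedule* $G$ from $Z$ starts at $Z$. It stays at its current cut $D$ until some $e\in D$ becomes *tight*, meaning that $e$ has been present for time $c_e$. It then jumps to $D[\{e\}]$. Once it reaches an empty cut, it stays there. Elements may leave without becoming tight, and by (C1) none returns.

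If an element enters at the jump caused by $e$, we call $e$ its *parent*. An element is due to become tight at the total cost of itself and its ancestors, so genericity excludes ties. A tight element, preceded by its ancestors, forms a *greedy path* for $(Z,c)$. Equivalently, a non-empty sequence $(e_1,\dots,e_k)$ is a greedy path iff for every $i$,

$$e_i\in G_t\iff c(e_1,\dots,e_{i-1})\le t<c(e_1,\dots,e_i). \tag{2}$$

Non-empty prefixes of greedy paths are greedy paths. The next lemma restates the correctness of Frank's algorithm [Fr99] in the form we need.

**Lemma 2.1.** *Let $c$ be generic and let $G$ be the greedy schedule from $Z$. Every schedule $S$ from $Z$ satisfies $G_t\preceq S_t$ for all $t$. If $Z$ is the bottom of $\mathcal L$, the optimal value of (D) is $\int_0^\infty r(G_t)\,dt$.*

*Proof.* We use induction over the jumps of $G$. Suppose that the inequality holds before time $T$, when $G$ jumps from $D$ to $D[\{e\}]$. Then $e\in G_{T-c_e}\preceq S_{T-c_e}$, so $e\notin S_T$ by (1). Also $S_T\succeq D$. Hence $S_T\succeq G_T$, and the inequality persists until the next jump.

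The times that $G$ spends at non-empty cuts form a feasible packing. Conversely, the chain from (F2), laid out in order and followed by the top, is a schedule. Since $r$ is non-increasing, $G$ is at least as good. ∎

## 3 The Lower Bound

**Theorem 3.1.** *For every $n\ge1$ there is an instance with $r\equiv1$ and $m=n^2+3n+1$ for which $f$ has at least $2^n$ pieces. Its cost coefficients are non-negative integers with $O(m)$ bits. Its cuts are distinct sets, and it has a separation oracle that uses $O(m)$ arithmetic operations.*

Taking $n=\lfloor\sqrt m-3/2\rfloor$ gives the first inequality of Theorem 1.1, which is trivial if this $n$ is less than 1.

**Idea of the construction:** We combine two lattices on the *same* elements, so that a comparison of costs selects one of them. Nesting this operation gives a binary search tree for $\tau$ in which all nodes at one depth share their elements. Each depth needs $O(n)$ elements to write its thresholds in binary. The shape of the gadget resembles the flow gadget of [DS19], but it holds two different subinstances where that one holds a single subnetwork.

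### 3.1 Selecting One of Two Lattices

Let $\mathcal L_0$ and $\mathcal L_1$ satisfy (C1) and (C2) on a common ground set, and have no empty cuts. Let $A_0,A_1,B_0,B_1$ be disjoint, non-empty, linearly ordered sets of new elements.

**Lemma 3.1.** *The following cuts, for all $a_i\in A_i$ and $b_i\in B_i$, form a lattice satisfying (C1) and (C2) when their tuples are ordered componentwise.*

| Type | Cut | Tuple |
|---|---|---|
| I | $\{a_0,a_1\}$ | $(a_0,a_1,\bot,-\infty,-\infty)$ |
| II$_0$ | $\{a_1,b_1\}\cup D$, for $D\in\mathcal L_0$ | $(\infty,a_1,D,-\infty,b_1)$ |
| II$_1$ | $\{a_0,b_0\}\cup D$, for $D\in\mathcal L_1$ | $(a_0,\infty,D,b_0,-\infty)$ |
| III | $\{b_0,b_1\}$ | $(\infty,\infty,\top,b_0,b_1)$ |

*In the middle coordinate, $\mathcal L_0$ and $\mathcal L_1$ are mutually incomparable and lie between a new bottom $\bot$ and a new top $\top$.*

*If $f_i$ is the minimum cost of a transversal of $\mathcal L_i$, then the minimum cost of a transversal of the new lattice is*

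$$\min\{c(A_0\cup B_1),\ c(A_1\cup B_0),\ c(A_0\cup B_0)+f_0,\ c(A_1\cup B_1)+f_1\}.$$

*Proof.* Label $\pm\infty$, $\bot$ and $\top$ by the empty set. Each of the five coordinate lattices then satisfies (C1) and (C2). Their ground sets are disjoint, so every sublattice of their product, labeled by unions, satisfies them too.

The listed tuples form such a sublattice:

- Each type is closed under meet and join.
- Tuples of types I and II$_i$ have a meet of type I and a join of type II$_i$.
- Tuples of types II$_i$ and III have a meet of type II$_i$ and a join of type III.
- Tuples of types II$_0$ and II$_1$, or of types I and III, have a meet of type I and a join of type III.

A set meets all cuts of type I iff it contains $A_0$ or $A_1$. It meets all cuts of type III iff it contains $B_0$ or $B_1$. It meets all cuts of type II$_i$ iff it contains $A_{1-i}$, $B_{1-i}$, or a transversal of $\mathcal L_i$. The formula follows. ∎

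### 3.2 Binary Search on the Parameter

*Proof of Theorem 3.1.* Put $I=[0,2^n]$ and $w_k=2^{(n+2)k}$. There is one element $z$ of cost 1. For each $k=1,\dots,n$ there are

- two elements $g_k,h_k$ of cost $w_k\tau$, and
- two elements $g_{kj},h_{kj}$ of cost $w_k2^j$ for each $j=k-1,\dots,n-1$.

This makes $n^2+3n+1$ elements, and the coefficients have $O(n^2)$ bits.

We define a lattice $\mathcal L_J$ for each dyadic interval $J=[p2^k,(p+1)2^k]\subseteq I$. For $k=0$ its only cut is $\{z\}$. For $k\ge1$, let $J_0$ and $J_1$ be the left and right halves of $J$. Write the midpoint of $J$ as $\theta=\sum_{j\in R}2^j$, where $\emptyset\ne R\subseteq\{k-1,\dots,n-1\}$. Apply Lemma 3.1 to $\mathcal L_{J_0}$ and $\mathcal L_{J_1}$ with

$$A_0=\{g_k\},\quad B_0=\{h_k\},\quad A_1=\{g_{kj}\mid j\in R\},\quad B_1=\{h_{kj}\mid j\in R\}.$$

Our instance is $\mathcal L_I$. By induction its cuts are distinct sets.

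By (F1) and Lemma 3.1, the optimal value for $\mathcal L_J$ is

$$f_J(\tau)=\min\{w_k(\tau+\theta),\ \ 2w_k\tau+f_{J_0}(\tau),\ \ 2w_k\theta+f_{J_1}(\tau)\}. \tag{3}$$

On $I$ we have $0\le f_{J_i}<2^{n+1}w_{k-1}=w_k/2$. This is clear for $k=1$, and for $k>1$ it follows from the first term of (3) for $J_i$. Thus the second term of (3) is the unique minimum when $\tau\le\theta-\frac12$, and the third is the unique minimum when $\tau\ge\theta+\frac12$.

Now fix $i\in\{0,\dots,2^n-1\}$ and unwind (3) near $\tau=i+\frac12$. The slope of $f_I$ there is the sum of $2w_k$ over those $k$ for which bit $k-1$ of $i$ is zero. These $2^n$ slopes are distinct.

For the oracle, suppose that we are given $x\ge0$ and seek a cut of $\mathcal L_J$ with $x(D)<\rho$. Choose the elements $a_i\in A_i$ and $b_i\in B_i$ with the smallest $x$-values. If neither $\{a_0,a_1\}$ nor $\{b_0,b_1\}$ is violated, then these four values sum to at least $2\rho$. Hence at most one of the pairs $\{a_1,b_1\}$ and $\{a_0,b_0\}$ has value less than $\rho$. If one does, subtract its value from $\rho$ and recurse into the corresponding half. Each element is examined $O(1)$ times. ∎

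### 3.3 A Consequence for Parallel Algorithms

Mulmuley [Mul99] proved the following for optimization problems whose value scales linearly with the numerical data. Suppose that a linear parametrization has $N$ breakpoints, and that its coefficients and breakpoints have $\beta$ bits. Then, for some constant $\varepsilon>0$, no PRAM without bit operations solves the decision version in time $\varepsilon\sqrt{\log N}$ on $2^{\varepsilon\sqrt{\log N}}$ processors, even on $O(\beta)$-bit inputs.

Theorem 3.1 supplies $\log N=\Omega(\sqrt m)$ and $\beta=O(m)$.

**Corollary 3.1.** *For some $\varepsilon>0$, no PRAM without bit operations solves the decision version of (P) in time $\varepsilon m^{1/4}$ on $2^{\varepsilon m^{1/4}}$ processors. This holds even for $r\equiv1$, the fixed lattices of Theorem 3.1, and $O(m)$-bit integer data.*

By contrast, repeated squaring solves ordinary Shortest Path in this model in time $O(\log^2m)$ on polynomially many processors.

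## 4 The Upper Bound for Monotone Rank

We now prove that $N_{\rm mon}(m)\le2^{O(\sqrt m)}$. The proof has four steps.

**Step 1:** Reduce to counting greedy paths.

**Step 2:** Show that greedy paths can be split at a common element if their prefix costs differ by at most the cost of that element.

**Step 3:** Divide $I$ into $2^{O(\sqrt m)}$ cells. Within a cell, this condition holds for paths that use few expensive elements.

**Step 4:** Split repeatedly, so that the paths use few elements from larger and larger sets.

Let $\ell=2^q$ be the least power of two with $\ell^2\ge m$. By adding elements that lie in no cut, we may assume that $m=\ell^2$. This increases $m$ by a factor of at most 4.

### 4.1 Step 1: Reducing to Greedy Paths

Choose an interior point of each piece of $f$. No vertex of (P) is optimal at two of these points, and this remains true after a sufficiently small change in $a$. Such a change therefore cannot decrease the number of pieces. So we may assume that $c^\tau>0$ on $I$ and that distinct subsets have distinct cost functions. Then $c^\tau$ is generic for all but finitely many $\tau$, and we call these $\tau$ *generic*.

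Let $\mathcal T$ be the family of element sets of all greedy paths from the bottom of $\mathcal L$, over all generic $\tau\in I$.

**Lemma 4.1.** *$f$ has at most $|\mathcal T|^2+1$ pieces.*

*Proof.* Divide $I$ at the points where two members of $\mathcal T$ have equal cost. Let $\tau$ and $\tau'$ be generic points in one of the resulting open intervals.

Suppose that their greedy schedules agree in their first $i$ jumps. Then the current cuts and all parents agree. Let $K,K'\in\mathcal T$ be the paths of the elements that become tight next under $\tau$ and $\tau'$. We have $c^\tau(K)\le c^\tau(K')$ and $c^{\tau'}(K')\le c^{\tau'}(K)$. Hence $K=K'$, and the next jumps agree.

So the sequence of cuts is fixed on this interval, and each jump time is affine in $\tau$. By Lemma 2.1 and continuity, $f$ is affine there. ∎

### 4.2 Step 2: Splitting at a Common Element

We first attach to each greedy path a chain of cuts that does not depend on the costs.

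**Lemma 4.2.** *Let $(e_1,\dots,e_k)$ be a greedy path for $(Z,c)$, and put $M_i=Z[\{e_1,\dots,e_i\}]$.*

1. *We have $e_{i+1}\in M_i$ for $0\le i<k$. For $0\le i\le k$, every cut $\succeq M_i$ avoids $e_1,\dots,e_i$.*
2. *Let $0\le j\le i\le k$, and let $S$ be a schedule from $M_j$ for any costs $c'>0$. Then $S_t\succeq M_i$ for all $t\ge c'(e_{j+1},\dots,e_i)$.*

*Proof.* The $M_i$ form an increasing chain. So by (C1), the second assertion of part 1 holds for $i$ once we know that $e_p\in M_{p-1}$ for all $p\le i$. We prove the first assertion by induction, starting from $e_1\in Z=M_0$.

Let $1\le i<k$. At time $T=c(e_1,\dots,e_i)$ the greedy schedule jumps from some cut $D$ to $G_T=D[\{e_i\}]$. By (2), $G_T$ avoids $e_1,\dots,e_i$, so $D\vee M_i\preceq G_T$. By induction $D\vee M_i$ avoids $e_i$, and so it equals $G_T$. Since $e_{i+1}\in G_T\setminus D$, (C2) gives $e_{i+1}\in M_i$.

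For part 2 we use induction on $i$, the case $i=j$ being trivial. Suppose that $S_s\succeq M_{i-1}$ and $t\ge s+c'_{e_i}$. Then $S_t$ avoids $e_1,\dots,e_{i-1}$ by part 1. It avoids $e_i\in M_{i-1}$ by (1). Hence $S_t\succeq M_i$. ∎

**Lemma 4.3.** *Let $\pi$ and $\pi'$ be greedy paths for $(Z,c)$ and $(Z,c')$ with the same last element $v$. Then $c(\pi)\le c(\pi')$, with equality only if they have the same element set.*

*Proof.* Let $G$ be the greedy schedule for $(Z,c)$. Lemma 4.2, applied to $\pi'$ and $G$, gives a cut $M$ with $v\in M\preceq G_{c(\pi')-c_v}$. By (1), $v\notin G_t$ for $t\ge c(\pi')$. But $v\in G_t$ just before time $c(\pi)$. The statement about equality follows from genericity. ∎

A *bundle* over an interval $J\subseteq I$ is a family of sequences with the following properties.

- The members have distinct element sets and a common last element.
- There is one cut $Z$ such that each member $\pi$ is a greedy path for $(Z,c^{\tau_\pi})$, for a specified generic $\tau_\pi\in J$.

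By Lemma 4.3, the values $\tau_\pi$ are distinct. If $v$ lies on $\pi$, we write $\pi=\alpha_\pi v\beta_\pi$.

**Lemma 4.4.** *Let $\mathcal B$ be a bundle over $J$ whose members all contain $v$, but not as their last element. Suppose that*

$$c^{\tau_\pi}(\alpha_{\pi'})\le c^{\tau_\pi}(\alpha_\pi)+c^{\tau_\pi}_v\qquad\text{for all }\pi,\pi'\in\mathcal B. \tag{4}$$

*Then there is a bundle over $J$ of size at least $|\mathcal B|/2$ that consists of prefixes $\alpha_\pi v$, or one that consists of suffixes $\beta_\pi$.*

*Proof.* Let $Y=Z[\{v\}\cup\bigcup_{\pi}\alpha_\pi]$. We claim that each $\beta_\pi$ is a greedy path for $(Y,c^{\tau_\pi})$.

Fix $\pi=(e_1,\dots,e_k)$ with $v=e_j$, and let $M_i$ be as in Lemma 4.2. Put $c=c^{\tau_\pi}$ and $T=c(e_1,\dots,e_j)$. Let $G$ and $H$ be the greedy schedules for $c$ from $Z$ and from $Y$.

By (4) and Lemma 4.2 applied to each $\pi'$, the cut $G_T$ avoids every $\alpha_{\pi'}$. It also avoids $v$, so $Y\preceq G_T$. Thus $t\mapsto G_{T+t}$ is a schedule from $Y$, and Lemma 2.1 gives $H_t\preceq G_{T+t}$. On the other hand $Y\succeq M_j$, so part 2 of Lemma 4.2 applies to $H$. For $j\le i<k$ we obtain

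$$M_i\preceq H_t\preceq G_{T+t}\qquad\text{whenever}\quad c(e_{j+1},\dots,e_i)\le t<c(e_{j+1},\dots,e_{i+1}).$$

Both outer cuts contain $e_{i+1}$, so $H_t$ contains it by (C1). This time interval has length $c_{e_{i+1}}$, so $H$ contains $e_{i+1}$ at no other time. By (2), the claim follows.

Now list the members of $\mathcal B$ by increasing $\tau_\pi$. The element sets of their prefixes cannot contain a subsequence $K,K',K$ with $K\ne K'$. If they did, Lemma 4.3 would give the affine function $c^\tau(K')-c^\tau(K)$ the signs $+,-,+$. By the claim, the same argument applies to the suffixes.

Consecutive members differ in their prefix set or their suffix set. Hence the numbers of distinct prefix sets and distinct suffix sets add up to at least $|\mathcal B|$. Take the larger family, and keep one representative of each set. ∎

### 4.3 Step 3: Dividing the Parameter Interval

We divide $I$ at the zeros of certain affine functions, ignoring any that vanish identically. First we use

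$$2m\,c^\tau_e-i\,c^\tau_v\qquad(e,v\in E,\ \ i=0,\dots,2m). \tag{5}$$

This gives $O(m^3)$ open intervals. On each of them the order of the elements by cost is fixed. Moreover, if $e$ is cheaper than $v$, then $c^\tau_e/c^\tau_v$ varies by at most $1/(2m)$.

Fix one such interval. List the elements by decreasing cost, and divide the list into *blocks* $V_1,\dots,V_\ell$ of $\ell$ elements each. Put $U_j=V_1\cup\dots\cup V_j$ and $U_0=\emptyset$. For $0\le p\le q$, the *groups of level $p$* are the sets

$$V_{i2^p+1}\cup\dots\cup V_{(i+1)2^p}\qquad(0\le i<\ell/2^p).$$

A set or path is *sparse in* a group of level $p$ if it has at most $\ell/2^p$ elements in that group. This is automatic for $p=0$. It is *$j$-sparse* if it is sparse in every group contained in $U_j$. Both properties pass to subsets.

Let $\mathcal K_j$ be the family of $(j-1)$-sparse subsets of $U_j$. The binary expansion of $j-1$ partitions $U_{j-1}$ into groups of distinct levels. A group of level $p$ has $2^p\ell$ elements, and $\sum_{i\le s}\binom ni\le(4n/s)^s$ for $1\le s\le n$. Hence

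$$|\mathcal K_j|\le 2^\ell\prod_{p\ge0}(4^{p+1})^{\ell/2^p}=2^{9\ell}.$$

We divide our interval further at the zeros of

$$2c^\tau(K')-2c^\tau(K)-i\,c^\tau_v \tag{6}$$

for all $1\le j\le\ell$, $K,K'\in\mathcal K_j$, $v\in E$, and integers $|i|\le2m$. We call the resulting open intervals *cells*. There are $2^{O(\ell)}$ cells in all of $I$.

**Lemma 4.5.** *Let $\mathcal B$ be a bundle over a cell. If its members are $(j-1)$-sparse and all contain an element $v\in U_j$, then (4) holds.*

*Proof.* Fix $\pi,\pi'\in\mathcal B$ and write

$$\frac{c^\tau(\alpha_{\pi'})-c^\tau(\alpha_\pi)}{c^\tau_v}=\psi(\tau)+\sigma(\tau),$$

where $\psi$ collects the terms of elements in $U_j$ and $\sigma$ collects the rest. All elements outside $U_j$ are cheaper than $v$. So $|\sigma|\le m-1$, and by (5), $\sigma$ varies by at most $\frac12$ on the cell.

Put $u=-\sigma(\tau_{\pi'})$. Lemma 4.3, applied to the prefixes ending in $v$, gives $\psi(\tau_{\pi'})\le u$. If (4) fails for this pair, then

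$$\psi(\tau_\pi)>1-\sigma(\tau_\pi)\ge u+\tfrac12.$$

Choose the integer $i$ with $u<i/2\le u+\frac12$. Then $|i|\le2m$ and $\psi(\tau_{\pi'})<i/2<\psi(\tau_\pi)$. The sets $K=\alpha_\pi\cap U_j$ and $K'=\alpha_{\pi'}\cap U_j$ belong to $\mathcal K_j$. So one of the functions (6) changes sign inside the cell, a contradiction. ∎

### 4.4 Step 4: Thinning a Bundle

Lemma 4.5 needs sparsity only up to block $j-1$, but it allows splitting up to block $j$. We use those splits to extend sparsity by one block.

**Lemma 4.6.** *Let $\mathcal B$ be a bundle of $(j-1)$-sparse paths over a cell. Let $F\subseteq U_j$ be a group of level $p$, and suppose that each member has at most $w$ elements in $F$. Then there is a bundle over the same cell, of size at least $|\mathcal B|/4^{p+2}$, whose members are subpaths of members of $\mathcal B$ with at most $\max\{\ell/2^p,\,2w/3\}$ elements in $F$.*

*Proof.* Put $s=\ell/2^p\ge1$, so that $|F|=4^ps$. If at least half of the members have at most $s$ elements in $F$, keep those members.

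Otherwise consider a member with $n>s$ elements in $F$. Call the $i$th of these elements along the path *central* if $n/3\le i\le2n/3$. Since $n\ge2$, there are at least $n/4$ central elements, and none is the last element of the path.

By averaging, some $v\in F$ is central for at least

$$\frac{|\mathcal B|}2\cdot\frac{s/4}{4^ps}=\frac{|\mathcal B|}{8\cdot4^p}$$

members. By Lemma 4.5 we may apply Lemma 4.4 to these members, losing another factor of 2. Each resulting prefix or suffix has at most $2w/3$ elements in $F$. ∎

**Lemma 4.7.** *A bundle over a cell has at most $2^{32\ell}$ members.*

*Proof.* Every path is 0-sparse. For $j=1,\dots,\ell$ we turn a bundle of $(j-1)$-sparse paths into a bundle of $j$-sparse paths.

The groups still to be treated are those whose last block is $V_j$. We treat them in order of increasing level $p\ge1$. When we reach such a group $F$, the members are already sparse in both halves of $F$. So they have at most $4\ell/2^p$ elements in $F$. Since $4(2/3)^4<1$, four applications of Lemma 4.6 make them sparse in $F$. This loses a factor of at most $2^{8(p+2)}$ and preserves all earlier sparsity.

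There are $\ell/2^p$ groups of level $p$. The binary logarithm of the total loss is therefore at most

$$8\ell\sum_{p\ge1}\frac{p+2}{2^p}=32\ell.$$

The final members are sparse in the group $E$ of level $q$, so each consists of a single element. They also have a common last element, so there is at most one of them. ∎

*Proof of the upper bound in Theorem 1.1.* Choose one greedy path and one generic parameter value to represent each set in $\mathcal T$. The paths whose values lie in a given cell, and which have a given last element, form a bundle. Each endpoint of a cell contributes at most $m$ further paths. By Lemma 4.7,

$$|\mathcal T|\le 2^{O(\ell)}\cdot m\cdot2^{32\ell}=2^{O(\sqrt m)}.$$

Lemma 4.1 completes the proof. ∎

## 5 Two Neighboring Models

### 5.1 General Rank

Monotonicity cannot be dropped from Theorem 1.1. The following argument uses only known ingredients.

**Proposition 5.1.** $N_{\rm all}(m)=2^{\Theta(m)}$.

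*Proof.* Following Zadeh [Zad73], Disser and Skutella [DS19] give a network with $4n+1$ arcs and integral capacities in which Successive Shortest Path sends one unit at each of the costs $0,1,\dots,2^n-1$. Add a source-sink arc of cost $\tau\in[0,2^n]$ and capacity $2^n$, and ask for a flow of value $2^n$. The optimal cost is $\sum_{i=0}^{2^n-1}\min\{i,\tau\}$, which has $2^n$ pieces.

The standard reduction turns this into a transportation problem with two variables per arc. Relax its row and column equations to "$\ge$", and add a large constant to every cost. This forces equality at the optimum and changes $f$ only by a constant.

The result has the form (P). For $\mathcal L$, take the Boolean lattice $2^E$ followed by a reversed copy, glued at $E$. In the first copy, let $r(K)$ be the total supply of the rows contained in $K$. In the second, use the demands of the columns. Hence $N_{\rm all}(8n+4)\ge2^n$.

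For the upper bound, divide $I$ at the isolated zeros of all $\{0,\pm1\}$-combinations of the costs. This gives at most $3^m$ open intervals. At a point of one of them, take an optimal $x$ and a basic optimal solution of (D) restricted to the chain from (F2). By (C1) the matrix of this chain has consecutive ones, so it is totally unimodular.

Each basic variable, including each basic slack, is thus a $\{0,\pm1\}$-combination of the costs, and it keeps its sign throughout the interval. By complementary slackness, $x$ stays optimal there. ∎

### 5.2 Abstract Networks

An *abstract network* [Hoff74] is a non-empty family of non-empty, linearly ordered subsets of $E$, called paths. Whenever $e\in P\cap Q$, some path $P\times_eQ$ must lie in the union of $P$ up to $e$ and $Q$ from $e$ on.

**Corollary 5.1.** *In an abstract network on $m$ elements, with non-negative costs affine in one parameter, the cost of a shortest path has at most $2^{O(\sqrt m)}$ pieces.*

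*Proof.* We use Hoffman's blocking relation [Hoff78], and verify the direction we need. Let the cuts be the minimal sets that meet all paths. Their minimal transversals are the minimal paths, so by (F1) and Theorem 1.1 it suffices to make the cuts a lattice with (C1) and (C2).

Put $X\preceq Y$ if every path first meets $X$ no later than it first meets $Y$. Each $e\in X$ has a *private* path, which meets $X$ only in $e$. Following this path proves (C1), and hence antisymmetry.

Given $X$ and $Y$, let $W$ consist of the first element in $X\cup Y$ of each path. Then $W$ meets all paths. Let $e\in W$ arise from $P$, say with $e\in X$, and let $Q$ be private for $e$ and $X$. If an element $e'\in W$ arising from $P'$ came after $e$ on $Q$, then $P'\times_{e'}Q$ would avoid $X$. So $P\times_eQ$ meets $W$ only in $e$. Thus $W$ is a cut, and $X\wedge Y=W\subseteq X\cup Y$.

Next suppose that $X\preceq Y$, and that some $e\in X$ comes after all elements of $Y$ on a path $P$. With $Q$ private for $e$ and $X$, the path $Q\times_eP$ would avoid $Y$, which is impossible. So reversing all paths reverses $\preceq$. The previous argument then gives joins with $X\vee Y\subseteq X\cup Y$. ∎

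## 6 Final Thoughts

For one cost parameter, WACP with unit or monotone rank has $2^{\Theta(\sqrt m)}$ pieces in the worst case. This places it strictly between ordinary Shortest Path and general WACP.

Several questions remain. The constants in our two exponents are far apart; does $\log_2N_{\rm unit}(m)/\sqrt m$ converge, and if so, does monotone rank have the same limit? Our examples use costs with $\Theta(m)$ bits; what is the right bound in terms of both $m$ and the bit length? Finally, the count in Lemma 4.4 uses the linear order of the parameter values. What is the growth rate with several parameters?
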